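# Multi-Robot Control Barrier Function Filters with Analytic Data Are Well Posed Without Being Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the closed loop generated by control barrier function (CBF) quadratic programs with many constraints. Analyses of such controllers commonly assume that the optimizer is locally Lipschitz. For identical planar robots with all-pairs collision constraints and no obstacles, we show that this holds for up to four robots and can fail for five or more. We then prove that the closed loop is well posed regardless. We assume that the data are real analytic, that the program is strictly feasible, and that the barriers depend only on coordinates whose velocity is the input. No rank condition is imposed. Solutions are unique forward and backward in time, are piecewise analytic, and change their active set finitely often on compact intervals. The flow and its inverse preserve sets of measure zero. The result covers any number of differential-drive robots with analytic nominal controllers and obstacles, including the regularized filter used in distributed implementations. Uniqueness can fail if the data are only $C^\infty$, or if the barriers depend on unactuated states.

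## I. Introduction

A standard way to keep a robot team safe is to pass its nominal inputs through a quadratic program (QP) with one CBF constraint for each possible collision [2], [3]. Distributed designs such as [1], [4] aim to reproduce the optimizer of this network-wide program with local computations. For this aim to determine the motion of the team, the ideal closed loop must have a unique trajectory. Mestres, Nieto-Granda, and Cortés [1, Assumption 5] secure this by assuming that the optimizer is locally Lipschitz. However, the gradients of active collision constraints can change rank as the robots move, and the usual sufficient conditions then do not apply. We ask whether the assumption is true and, if not, whether the filter still defines a dynamical system.

*Literature Review:* The optimizer of a smoothly parametrized, strongly convex QP is locally Lipschitz if the active gradients are independent [5], or if Slater's condition and a constant rank condition both hold [6]. Conditions of this kind underlie the well-posedness results for CBF controllers [2] and safe gradient flows [7]. Finiteness of switching is known for analytic differential variational systems under strong regularity [10], which also implies a Lipschitz vector field. Robinson [8] showed that Slater's condition alone does not give Lipschitzness. The closest work to ours is [9], which shows that optimization-based controllers retain weaker regularity properties in this case, and that their closed loops can have several solutions.

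Our strategy is to construct an analytic solution and compare every other solution with it. This strategy is taken from Ballard's work on frictionless impacts [11], where the constraints act on positions and have independent gradients. We also use Moreau's sweeping process [12], the treatment of complementarity problems over ordered function fields [13], and a flux argument in the style of Aizenman [14].

*Statement of Contributions:* We consider strictly feasible CBF-QPs with real-analytic data whose barriers depend only on directly actuated coordinates. The cost may contain soft constraints and may depend on further states, such as headings. Our first contribution shows that five is the smallest number of identical planar robots for which the obstacle-free, all-pairs filter can fail to be Lipschitz. Our second and main contribution proves uniqueness in both time directions and finiteness of switching, with no assumption on the rank of the constraints. The key step is a transport estimate for moving polyhedra that stays bounded as they degenerate. Our third contribution shows that almost every trajectory avoids the points where the filter is not Lipschitz, and that the flow preserves null sets. It follows that sufficiently accurate implementations track a single trajectory, and that smooth saddle deadlocks attract only a null set. Finally, two examples show that neither analyticity nor the actuation hypothesis can be dropped.

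## II. Preliminaries

This section collects notation and the classical facts used below.

*Notation:* Vector inequalities are componentwise, and $0\le a\perp b\ge0$ means that $a,b\ge0$ and $a^Tb=0$. Analytic means real analytic. A function is analytic on a closed interval if it extends analytically to a neighborhood of it. A set is null if its Lebesgue measure is zero. The letter $C$ denotes constants that may change from line to line.

*Germs and Formal Series:* A nonzero meromorphic germ at $t=0$ has the form $t^l(c+O(t))$, with $c\neq0$ and an integer $l$ called its order. It has constant sign for small $t>0$, and its logarithmic derivative is $l/t+O(1)$. In particular, an analytic germ that vanishes at $0$ and is nonnegative for small $t>0$ is nondecreasing there.

We write $\mathbb R[[t]]$ for the formal power series and $\mathbb R((t))$ for their field of fractions, ordered by the sign of the leading coefficient. A sequence converges $t$-adically if the order of the error tends to infinity. Farkas' lemma and the conic Carathéodory theorem hold over any ordered field. By Farkas' lemma, finitely generated cones in $\mathbb R((t))^n$ are $t$-adically closed.

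*Differential Equations:* We use the following results.

- **(F1)** If $\Psi$ is analytic near $(0,0)$, every formal power series solution of $t\dot\zeta=\Psi(t,\zeta)$ with $\zeta(0)=0$ converges [17, Ch. V].
- **(F2)** If a continuous vector field has unique solutions in both time directions, its flow is continuous and has an open domain [18, Ch. V].
- **(F3)** Suppose a vector field is $C^1$ near an equilibrium and its Jacobian there has an eigenvalue with positive real part. Then the points whose forward orbits stay in a small enough neighborhood of the equilibrium form a null set. This follows from the center-stable manifold theorem [19].

## III. Problem Statement

Consider the system with state $\xi=(x,\theta)\in\mathbb R^n\times\mathbb R^m$ given by

$$\dot x=u,\qquad \dot\theta=f(\xi)+B(\xi)u. \tag{1}$$

We abbreviate it as $\dot\xi=\bar f(\xi)+\bar B(\xi)u$. The safety filter is

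$$u^*(\xi)=\arg\min_u J(\xi,u)\quad\text{s.t.}\quad s_k(x,u):=\nabla h_k(x)^Tu+\alpha_k(h_k(x))\ge0\ \text{ for all }k, \tag{2}$$

where

$$J(\xi,u)=\tfrac12(u-g(\xi))^TG(\xi)(u-g(\xi))+\tfrac12\sum_j\min\{0,r_j(\xi,u)\}^2 .$$

Here $g$ is the nominal controller and the functions $r_j(\xi,u)=c_j(\xi)^Tu+e_j(\xi)$ are soft constraints. The indices $k$ and $j$ range over finite sets. Note that the barriers $h_k$ do not depend on $\theta$.

**Assumption 1** *(Analytic data):* The functions $f,B,g,G,c_j,e_j,h_k$ are analytic on an open set $\mathcal U$ of states, each $\alpha_k$ is analytic, and $G$ is symmetric positive definite.

We work on the open set where Slater's condition holds,

$$\mathcal D=\{\xi\in\mathcal U:\ \text{there is }u\text{ with }s_k(x,u)>0\text{ for all }k\},$$

and study the closed loop

$$\dot\xi=X(\xi):=\bar f(\xi)+\bar B(\xi)u^*(\xi),\qquad \xi\in\mathcal D. \tag{3}$$

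The $\alpha_k$ need not be monotone. If they are of extended class $\mathcal K$, every strictly safe state of $\mathcal U$ (one with all $h_k>0$) belongs to $\mathcal D$, as the input $u=0$ shows. By comparison, trajectories that start strictly safe remain so. Thus no feasibility hypothesis is needed from such states.

*Differential-drive teams:* In [1], robot $i$ has heading $\theta_i$ and a look-ahead point $p_i$ at distance $l>0$ from its axle. Its linear and angular velocities determine $u_i=\dot p_i$ through an invertible matrix that is analytic in $\theta_i$, and

$$\dot\theta_i=l^{-1}(-\sin\theta_i,\ \cos\theta_i)\,u_i .$$

This is (1) with $x=p=(p_1,\dots,p_N)$. The obstacle barriers and the pair barriers $h_{ij}=\frac12(\|p_i-p_j\|^2-d^2)$ depend only on $p$. Invertible weights on each robot's inputs give a block-diagonal $G$, whose $i$th block depends on the state of robot $i$.

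*Constraint mismatch variables:* The distributed design of [1] splits a pair constraint as $s_{ij}=s^i+s^j$, where $s^i=(p_i-p_j)^Tu_i+\frac12\alpha_{ij}(h_{ij})$. It imposes $s^i\ge z_i-z_j$ and $s^j\ge z_j-z_i$, and adds $\epsilon(z_i^2+z_j^2)$ to the cost. Such $z_i,z_j$ exist exactly when $s_{ij}\ge0$. Their least cost is then

$$\tfrac\epsilon2\big(\min\{0,s^i\}^2+\min\{0,s^j\}^2\big).$$

Hence the regularized optimizer $u^{*,\epsilon}$ of [1] has the form (2) for every $\epsilon\ge0$, with $\epsilon=0$ giving the centralized filter. The class also contains CLF-CBF programs for (1) with a quadratically penalized CLF slack, and the safe gradient flow [7] with inequality constraints.

*Optimality conditions:* Let $F=\nabla_uJ$. Locally in $\xi$, this map is uniformly Lipschitz and strongly monotone in $u$. It is also locally Lipschitz in $(\xi,u)$. If $A(x)$ has rows $\nabla h_k(x)^T$, then $u^*$ is characterized by

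$$F(\xi,u)=A(x)^T\lambda,\qquad 0\le\lambda\perp s(x,u)\ge0. \tag{4}$$

A *mode* is a pair $(I,\Sigma)$ of sets of hard and soft constraints. When $r_j\le0$ on $\Sigma$ and $r_j\ge0$ off $\Sigma$, we have $F=G_\Sigma u-b_\Sigma$, with $G_\Sigma\succ0$ and $b_\Sigma$ analytic. If the rows of $A_I$ are independent, the equations

$$G_\Sigma u-b_\Sigma=A_I^T\lambda_I,\qquad s_I(x,u)=0 \tag{5}$$

have a unique solution. We call the mode *valid* if this solution has $\lambda_I\ge0$, $s\ge0$, and the stated signs of the $r_j$.

**Lemma III.1** *(Continuity of the filter):* On $\mathcal D$, the map $u^*$ is continuous, its multipliers are locally bounded, and some mode is valid at each point.

*Proof:* A strictly feasible input $u_S$ keeps a positive margin at nearby states. The inequality $J(\xi,u^*)\le J(\xi,u_S)$ bounds $u^*$. The identity $\lambda^Ts(x,u_S)=F(\xi,u^*)^T(u_S-u^*)$ then bounds $\lambda$. Limits of solutions of (4) solve (4), and the optimizer is unique, so $u^*$ is continuous. Carathéodory's theorem gives a multiplier supported on independent rows. ∎

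Continuity cannot be upgraded to Lipschitzness, even in the most common application. The next result is proved in the Appendix.

**Proposition III.2** *(Lipschitzness stops at four robots):* Consider the planar team above without obstacles. Suppose that all pairs are constrained, with a common distance $d>0$ and a common linear function $\alpha_{ij}(h)=\alpha h$, $\alpha>0$. Fix $\epsilon\ge0$ and analytic weights.

1. If $N\le4$, then $u^{*,\epsilon}$ is locally Lipschitz on $\mathcal D$ for every analytic nominal controller.
2. If $N\ge5$, there are collision-free goals $q$ and a strictly safe state such that, for $g=q-p$, the map $u^{*,\epsilon}$ is not Lipschitz on any neighborhood of that state.

Our goal is to show that (3) nevertheless generates a well-behaved flow.

## IV. Construction of an Analytic Solution

Fix $\xi_0=(x_0,\theta_0)\in\mathcal D$ and let $u_0=u^*(\xi_0)$. A constraint with $s_k(x_0,u_0)>0$ stays inactive for a short time along any $C^1$ curve with these initial data. We discard such constraints in the local arguments. For the remaining ones, a multiple $v$ of $u_S-u_0$ satisfies $\nabla h_k(x_0)^Tv\ge2$.

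The feature of (2) that we exploit is that each constraint is a positive multiple of a total derivative. Let $\chi_k(t,\cdot)$ be the local flow of the scalar equation $\dot y=\alpha_k(y)$, and set

$$H_k(t,x)=\chi_k(t,h_k(x))-h_k(x_0).$$

For linear $\alpha_k$ with slope $\alpha$, this is $e^{\alpha t}h_k(x)-h_k(x_0)$. Since $\partial_t\chi_k=\alpha_k(y)\,\partial_y\chi_k$, we have

$$\partial_tH_k+\nabla_xH_k^Tu=(\partial_y\chi_k)\,s_k(x,u),\qquad \partial_y\chi_k>0 .$$

Let $M=\partial H/\partial x$. Then $H(0,x_0)=0$, and $M(t,x)v\ge\mathbf 1$ near $(0,x_0)$. After rescaling the multipliers, (4) becomes

$$F(\xi,\dot x)=M(t,x)^T\lambda,\qquad 0\le\lambda\perp\tfrac{d}{dt}H(t,x(t))\ge0. \tag{6}$$

We compare it with the sweeping process

$$F(\xi,\dot x)=M(t,x)^T\lambda,\qquad 0\le\lambda\perp H(t,x(t))\ge0. \tag{7}$$

In both systems, $\theta$ follows (1). Along an analytic solution of (7) starting at $\xi_0$, each $H_k$ is, for small $t>0$, either identically zero or positive and increasing. In the second case $\lambda_k=0$. Thus *every analytic solution of (7) from $\xi_0$ solves (6) for a short time*.

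**Proposition IV.1** *(Existence of an analytic solution):* Under Assumption 1, there are $t_0>0$ and analytic curves $\bar\xi,\bar\lambda$ on $[0,t_0]$ that satisfy (1), (6), and (7), with $\bar\xi(0)=\xi_0$ and $\dot{\bar x}(0)=u_0$.

*Proof:* We build approximate solutions of (7), pass to a formal limit, and show that it converges.

*Step 1: approximate solutions.* Given an analytic germ $y$ with $y(0)=x_0$, let $\eta=(y,\theta)$ solve (1) from $\xi_0$ with $u=\dot y$. For $j\ge1$, call analytic germs $(y,\lambda)$ a *$j$-approximation* if, for small $t>0$, we have $\lambda\ge0$ and

$$F(\eta,\dot y)-M(t,y)^T\lambda=O(t^j),\qquad H_k(t,y)\ge-Ct^{2j},\qquad \lambda_kH_k(t,y)=O(t^{2j}). \tag{8}$$

The curve $y=x_0+tu_0$, with a constant multiplier from (4), is a $1$-approximation.

Given a $j$-approximation, abbreviate $H=H(t,y)$ and $M=M(t,y)$. For each small $t>0$, minimize $J(\eta,\dot y+(j+1)z/t)$ over $z$ subject to $H+Mz\ge0$. Large multiples of $v$ are feasible. The minimizer satisfies

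$$F\big(\eta,\dot y+(j+1)z/t\big)=M^T\lambda^+,\qquad 0\le\lambda^+\perp H+Mz\ge0 .$$

As in (5), at each $t$ a solution is given by one of finitely many formulas that are meromorphic in $t$. The validity of each formula is decided by signs of meromorphic germs. Hence one formula is valid for all small $t>0$, and we may take $(z,\lambda^+)$ meromorphic.

Multiplying the stationarity condition by $v$ gives $\|\lambda^+\|\le C(1+\|z\|/t)$. Strong monotonicity and (8) give

$$\frac{\|z\|^2}{Ct}\le(\lambda^+-\lambda)^TMz+Ct^j\|z\|\le-(\lambda^+)^TH+\lambda^TH+Ct^j\|z\|\le C\big(t^{2j}+t^j\|z\|\big),$$

where the last step uses $2j-1\ge j$. Therefore $z=O(t^{j+1/2})$. Orders are integers, so $z$ is analytic with $z=O(t^{j+1})$. It follows that $\lambda^+$ is bounded, hence analytic.

Let $y^+=y+z$. Then

$$\dot z-(j+1)z/t=O(t^{j+1}),\qquad \eta^+-\eta=O(t^{j+1}),\qquad H(t,y^+)=H+Mz+O(t^{2j+2}).$$

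Thus $(y^+,\lambda^+)$ is a $(j+1)$-approximation.

*Step 2: a formal solution.* The curves $\eta$ from Step 1 converge $t$-adically to a formal series $\hat\xi=(\hat x,\hat\theta)$ that satisfies (1). Let $\hat H_k$, $\hat a_k$, and $\hat\nu$ be the formal values of $H_k$, $\nabla_xH_k$, and $F(\xi,\dot x)$ along it. Here $\min\{0,\cdot\}$ is taken in $\mathbb R((t))$. This operation is $t$-adically continuous, and on analytic germs it agrees with the pointwise one for small $t>0$.

By (8), $\hat H_k\ge0$. If $\hat H_k\ne0$, the $k$th approximate multiplier tends to zero $t$-adically. So $\hat\nu$ is a limit of elements of the cone generated by $\{\hat a_k:\hat H_k=0\}$, and therefore belongs to this cone. Carathéodory's theorem yields a set $I$ such that

$$\hat\nu=\sum_{k\in I}\hat\lambda_k\hat a_k,\qquad \hat\lambda\ge0,\qquad \hat H_I=0,$$

with $\{\hat a_k\}_{k\in I}$ independent over $\mathbb R((t))$. Since $\sum_k\hat\lambda_k\le v^T\hat\nu$, each $\hat\lambda_k$ lies in $\mathbb R[[t]]$. Let $\Sigma$ be the set of soft constraints that are formally negative. Then $(\hat\xi,\hat\lambda)$ formally solves the analytic equations

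$$\dot\xi=Y(t,\xi,\lambda):=\bar f+\bar BG_\Sigma^{-1}(b_\Sigma+M_I^T\lambda),\qquad H_I(t,x)=0. \tag{9}$$

*Step 3: convergence.* If $I$ is empty, (9) is a regular analytic differential equation and $\hat\xi$ converges. Otherwise, choose a maximal minor of $M_I(t,\hat x)$ of least order $\kappa$. Let $\xi^\circ,\lambda^\circ$ be the Taylor polynomials of $\hat\xi,\hat\lambda$ of degree $2\kappa+2$. Let $Q(t)$ be the square submatrix of $M_I(t,x^\circ)$ corresponding to the chosen minor. Then $Q^{-1}$ has a pole of order at most $\kappa$. By Cramer's rule and the minimality of $\kappa$, the matrix $Q^{-1}M_I(t,x^\circ)$ is analytic and contains an identity block.

Substitute $\xi=\xi^\circ+t^{\kappa+1}\zeta$, with $\zeta=(\zeta_x,\zeta_\theta)$, and define

$$\tilde H(t,\zeta)=t^{-\kappa-1}Q^{-1}H_I(t,x^\circ+t^{\kappa+1}\zeta_x),$$

$$R(t,\zeta)=t^{-\kappa-1}\big(Y(t,\xi^\circ+t^{\kappa+1}\zeta,\lambda^\circ)-\dot\xi^\circ\big).$$

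We have $H_I(t,x^\circ)=O(t^{2\kappa+3})$ and $Y(t,\xi^\circ,\lambda^\circ)-\dot\xi^\circ=O(t^{2\kappa+2})$. Taylor expansion in $\zeta$ therefore shows that $\tilde H$ and $R$ are analytic near $(0,0)$. Moreover, $\tilde M=\partial\tilde H/\partial\zeta_x=Q^{-1}M_I$ has full row rank there. The formal series $\hat\zeta$ vanishes at $0$ and satisfies

$$\dot\zeta=R-\frac{\kappa+1}{t}\zeta+\bar BG_\Sigma^{-1}\tilde M^T\mu,\qquad \tilde H(t,\zeta)=0,$$

where $\mu=t^{-\kappa-1}Q^T(\hat\lambda-\lambda^\circ)$.

Differentiate the second equation and substitute the first. The coefficient of $\mu$ is $\tilde MG_\Sigma^{-1}\tilde M^T$, which is invertible at $(0,0)$. Hence $t\mu$ is an analytic function of $(t,\hat\zeta)$, and $\hat\zeta$ solves an equation $t\dot\zeta=\Psi(t,\zeta)$ with $\Psi$ analytic. By (F1), it converges.

Thus $\hat\xi$ converges, and so does $\hat\lambda$ by Cramer's rule. The formal inequalities now hold for small $t>0$. Setting $\bar\lambda_k=0$ off $I$, we obtain an analytic solution of (7), and hence of (6). Finally, $\bar x=x_0+tu_0+O(t^2)$ by construction. ∎

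## V. Analysis of the Closed Loop: Uniqueness, Switching, and Null Sets

An arbitrary solution of (6) is not known in advance to solve (7), so uniqueness results for sweeping processes do not apply to it. It does, however, remain in the set $\{H\ge0\}$. The next lemma shows that, in the linearization of this set along $\bar x$, each nearby point $z$ admits a feasible relative velocity of size $O(\|z\|)$, however degenerate the constraints become.

**Lemma V.1** *(Transport in a moving polyhedron):* Let $\sigma_k(t)\in\mathbb R$ and $a_k(t),\nu(t)\in\mathbb R^n$ be finitely many analytic germs, with $\sigma_k(0)=0$. Suppose that, for small $t>0$, we have $\sigma_k(t)\ge0$ and $\nu(t)^Tz\ge0$ on

$$\Pi(t)=\{z:\ \sigma_k(t)+a_k(t)^Tz\ge0\text{ for all }k\}.$$

Then there are $t_0,C_0>0$ and an integer $L_0\ge0$ with the following property. For every $t\in(0,t_0)$ and $z\in\Pi(t)$ with $\|z\|\le t$, there is $w$ such that

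1. $\|w\|\le C_0\|z\|$;
2. $\dot\sigma_k+\dot a_k^Tz+a_k^Tw\ge0$ for all $k$;
3. for every $L\in\{0,\dots,L_0\}$,
$$\dot\nu^Tz+\nu^Tw\le\Big(\frac Lt+C_0\Big)\nu^Tz+\iota_LC_0t^L\|z\|,$$
where $\iota_L=1$ for $L<L_0$ and $\iota_{L_0}=0$.

*Proof:* Intersect $\Pi(t)$ with $[-t,t]^n$ and with one of the closed orthants. Each vertex of this polytope solves $n$ independent linear equations from a finite list with analytic coefficients. Meromorphic germs have constant sign. So, for small $t$, the vertices are the values of a fixed finite set of meromorphic curves $r(t)$. These curves are $O(t)$, hence analytic and zero at $t=0$.

The $\ell^1$ norm is linear on the orthant. Using it in place of $\|z\|$, the three properties are preserved by convex combinations of pairs $(z,w)$. It therefore suffices to treat $z=r(t)$.

If $r\equiv0$, take $w=0$ and use $\dot\sigma_k\ge0$. Otherwise, let $\gamma\ge1$ be the order of $r$ and set

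$$w=\dot r-\Big(\frac\gamma t-b\Big)r,$$

where $b>0$ is a large constant and $t<1/b$. The leading terms cancel, so $w=O(t^\gamma)$. This gives property 1.

Next we show property 2. Let $S=\sigma_k+a_k^Tr$, which is nonnegative and vanishes at $0$. The quantity to be bounded equals

$$\dot S-\Big(\frac\gamma t-b\Big)a_k^Tr=\dot S-\Big(\frac\gamma t-b\Big)S+\Big(\frac\gamma t-b\Big)\sigma_k .$$

If $S\equiv0$ or $S$ has order at least $\gamma$, the right-hand expression is nonnegative once $b$ is large. If $S$ has order $l$ with $1\le l<\gamma$, then $\dot S$ is positive of order $l-1$. It dominates the other term of the left-hand expression, which is $O(t^{\gamma-1})$.

Finally, we show property 3. Let $e=\nu^Tr\ge0$, so that the left-hand side is $\dot e-(\gamma/t-b)e$. There is nothing to prove if $e\equiv0$. Otherwise $e$ has order $\gamma+l$ with $l\ge0$, and the left-hand side is at most $(l/t+C)e$. If $l\le L$, this is bounded by the first term in property 3. If $l>L$, it is $O(t^{\gamma+L})$ and is bounded by the second. Take $L_0$ at least as large as all the finitely many values of $l$. ∎

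We are ready to state the main result. Its solutions are maximal solutions in $\mathcal D$, and $\varphi_t$ denotes their flow.

**Theorem V.2** *(Well-posedness under Slater's condition):* Under Assumption 1, the closed loop (3) has the following properties.

1. Exactly one solution passes through each point of $\mathcal D$, both forward and backward in time. The flow is continuous, and each $\varphi_t$ is a homeomorphism between open sets.
2. Every compact interval on which a solution is defined splits into finitely many closed intervals on which it is analytic. The active set changes finitely many times on such an interval.
3. There is an invariant null set $\mathcal N$ such that $u^*$ is Lipschitz near every point of $\mathcal D\setminus\mathcal N$. Each $\varphi_t$ is bi-Lipschitz near every point of its domain outside $\mathcal N$. Images and preimages of null sets under $\varphi_t$ are null.

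*Proof:* **Forward uniqueness.** Let $\bar\xi,\bar\lambda$ be given by Proposition IV.1, and let $\xi$ be any solution from $\xi_0$. It suffices to show that $\xi=\bar\xi$ for a short time. By Lemma III.1, $\xi$ is $C^1$. Define

$$z=x-\bar x,\qquad \ell(t)=\int_0^t\|\dot z\|\,ds .$$

Then $\|z\|\le\ell$, and $\ell=o(t)$ because $\dot z(0)=0$. Gronwall's inequality applied to (1) gives $\|\xi-\bar\xi\|\le C\ell$. Set

$$\sigma_k=H_k(t,\bar x),\qquad a_k=\nabla_xH_k(t,\bar x),\qquad \nu=F(\bar\xi,\dot{\bar x})=\sum_k\bar\lambda_ka_k .$$

By (7), $\sigma_k\ge0$ and $\bar\lambda_k\sigma_k=0$. Hence these germs satisfy the hypotheses of Lemma V.1.

By (6), $H(t,x(t))\ge0$, so $\sigma_k+a_k^Tz\ge-C\|z\|^2$. Consequently $\tilde z=z+C\|z\|^2v$ belongs to $\Pi(t)$, and $\|\tilde z\|\le2\|z\|\le t$ for small $t$. Let $\tilde w$ be the vector that Lemma V.1 assigns to $\tilde z$.

For any $w$, Taylor expansion about $\bar x$ gives

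$$\partial_tH_k(t,x)+\nabla_xH_k(t,x)^T(\dot{\bar x}+w)=\dot\sigma_k+\dot a_k^Tz+a_k^Tw+O(\|z\|^2+\|z\|\|w\|).$$

For $w=\tilde w$, this is at least $-C\|z\|^2$ by properties 1 and 2 of the lemma. Therefore $\dot{\bar x}+w$ is a feasible velocity at $(t,x)$ for $w=\tilde w+C\|z\|^2v$, and $\|w\|\le C\ell$. Testing (6) against this velocity yields

$$F(\xi,\dot x)^T(\dot z-w)\le0 .$$

Write $F(\xi,\dot x)=\nu+D$. Strong monotonicity and Lipschitzness of $F$ give $D^T\dot z\ge2c_0\|\dot z\|^2-C\ell\|\dot z\|$ for some $c_0>0$, as well as $\|D\|\le C(\|\dot z\|+\ell)$. By Young's inequality,

$$c_0\|\dot z\|^2+\nu^T\dot z\le\nu^T\tilde w+C\ell^2 .$$

Let $E=\nu^Tz$. Since $\nu^T\tilde z\ge0$, we have $E\ge-C\ell^2$. Adding $\dot\nu^Tz$ to both sides and using property 3 of the lemma, we obtain

$$\dot E+c_0\|\dot z\|^2\le\Big(\frac Lt+C_0\Big)E+\frac{C\ell^2}{t}+\iota_LCt^L\ell,\qquad L=0,\dots,L_0. \tag{10}$$

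The factor $L/t$ prevents a direct use of Gronwall's inequality. Instead, we raise the order of vanishing one step at a time. We claim that, for $L=0,\dots,L_0$,

$$\ell=O(t^{L+1}),\qquad E=O(t^{2L+1}). \tag{11}$$

This is clear for $L=0$. Suppose it holds for some $L$, and let $W(t)=\int_0^ts^{-L}\|\dot z\|^2ds$. Multiply (10) by $t^{-L}e^{-C_0t}$ and integrate. By (11), the boundary term at $0$ vanishes and the forcing terms are integrable. Hence $W$ is finite and, for small $t$,

$$t^{-L}e^{-C_0t}E(t)+\tfrac{c_0}{2}W(t)\le C\int_0^ts^{-L-1}\ell^2\,ds+\iota_LC\int_0^t\ell\,ds. \tag{12}$$

The Cauchy–Schwarz inequality gives $\ell^2\le t^{L+1}W$. So the first term on the left is at least $-CtW$, and the right-hand side is at most $CtW+\iota_LCt^{(L+3)/2}\sqrt W$. For small $t$, we conclude that

$$W\le\iota_LCt^{L+3}.$$

If $L<L_0$, this gives $\ell=O(t^{L+2})$. Then (12) and $E\ge-C\ell^2$ give $E=O(t^{2L+3})$, which proves (11) for $L+1$. If $L=L_0$, it gives $W=0$. Hence $\ell=0$ and $\xi=\bar\xi$ for a short time.

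**Statements 1 and 2.** The class (1)–(2) is closed under time reversal. Indeed, if $\xi(t)$ solves (3), then $\xi(-t)$ solves the closed loop with data

$$-f,\qquad B,\qquad J(\xi,-u),\qquad -h_k,\qquad y\mapsto\alpha_k(-y).$$

These data satisfy Assumption 1 and have the same set $\mathcal D$. Backward uniqueness follows, and (F2) completes statement 1.

By uniqueness and Proposition IV.1, applied in both directions, each solution is analytic on $[t-\delta,t]$ and on $[t,t+\delta]$ for every $t$ and some $\delta>0$. Compactness gives the finite partition in statement 2. On each piece, each slack $s_k$ vanishes identically or has finitely many zeros.

**Statement 3.** We work in one connected component of $\mathcal D$, and proceed in four steps.

*Step 1: the singular set.* For a mode $(I,\Sigma)$, let $S=A_IG_\Sigma^{-1}A_I^T$, with $\det S=1$ if $I$ is empty. Discard the modes with $\det S\equiv0$. For the others, the solution of (5) is an analytic function divided by $\det S$. Validity is decided by the signs of finitely many analytic numerators. Let $\Delta$ be the product of all these determinants and numerators, omitting those that vanish identically. The set $Z=\{\Delta=0\}$ is null. On each component of its complement, one mode is valid throughout, so $X$ is analytic there.

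Call a point of $Z$ *regular* if, near it, $\Delta$ is a nonvanishing analytic function times a power of an analytic function $\phi$ with $\nabla\phi\ne0$. Let $Z_{\rm s}$ be the closed set of the other points of $Z$.

Near a regular point, each $\det S$ is a nonvanishing function times a power of $\phi$. On either side of $\{\phi=0\}$, the filter is thus a bounded quotient of an analytic function by a power of $\phi$. Such a quotient extends analytically. Since $u^*$ is continuous, it is locally Lipschitz off $Z_{\rm s}$.

The set $Z_{\rm s}$ has zero $(n+m-1)$-dimensional Hausdorff measure. To see this, suppose $\Delta$ vanishes to order $j$ at $\xi\in Z_{\rm s}$. Some derivative $\phi$ of $\Delta$ of order $j-1$ has nonzero gradient at $\xi$. The nearby points where $\Delta$ vanishes to order at least $j$ form an analytic subset of the hypersurface $\{\phi=0\}$. If this subset filled the hypersurface near $\xi$, then $\Delta/\phi^j$ would be analytic and nonzero at $\xi$, and $\xi$ would be regular. So the subset is proper and has zero surface measure. A countable cover for each $j$ proves the claim.

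*Step 2: volume within a mode.* Off $Z$, write $u=G_\Sigma^{-1}(b_\Sigma+A_I^T\lambda_I)$. Then $Du=R+G_\Sigma^{-1}A_I^TD\lambda_I$, where $R$ is the derivative with $\lambda_I$ frozen. By Lemma III.1, $R$ is bounded on compact subsets of $\mathcal D$. Differentiating $s_I=0$ and using the symmetry of $\nabla^2h_k$ gives

$$A_I\,Du\,\bar B=-\dot A_I-\operatorname{diag}(\alpha_k')A_I ,$$

where the dot is the derivative along $X$. With the $G_\Sigma$-orthogonal projection $P=G_\Sigma^{-1}A_I^TS^{-1}A_I$, we get

$$Du\,\bar B=(\mathrm{Id}-P)R\bar B-G_\Sigma^{-1}A_I^TS^{-1}\big(\dot A_I+\operatorname{diag}(\alpha_k')A_I\big).$$

Now $\operatorname{div}X=\operatorname{tr}(Du\,\bar B)+O(1)$. The term with $\operatorname{diag}(\alpha_k')$ has trace $-\sum_{k\in I}\alpha_k'$, and $P$ and $A_I^TS^{-1}A_I=G_\Sigma P$ are bounded. Hence

$$\operatorname{div}X=-\operatorname{tr}\big(S^{-1}\dot A_IG_\Sigma^{-1}A_I^T\big)+O(1)=-\frac12\frac{d}{dt}\log\det S+O(1).$$

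By Liouville's formula, along any orbit segment that avoids $Z$,

$$\det D\varphi_t(\xi)=e^{O(|t|)}\left(\frac{\det S(\xi)}{\det S(\varphi_t(\xi))}\right)^{1/2}. \tag{13}$$

The constants are uniform on compact subsets of $\mathcal D$. In particular, volume does not collapse as an orbit approaches a rank drop.

*Step 3: a flux estimate.* Let $\mathcal B$ be the set of points off $Z$ whose forward orbit meets $Z$, and does so for the first time, $T(\xi)$, at a point of $Z_{\rm s}$. We show that $\mathcal B$ is null. It is a countable union of measurable sets $\mathcal B'$ on each of which

- $T$ is bounded above and away from zero;
- the orbits up to time $T$ stay in a fixed compact subset of $\mathcal D$, on which $\|X\|\le V$;
- the initial value of $\det S$ is bounded away from zero.

By (13), $\det D\varphi_t(\xi)\ge c>0$ for $\xi\in\mathcal B'$ and $0\le t<T(\xi)$.

Cover $Z_{\rm s}$ by balls $U_i$ of small radii $\rho_i$, with $\sum_i\rho_i^{n+m-1}$ as small as desired. An orbit that ends in $U_i$ spends its last $\rho_i/V$ time units in the doubled ball $2U_i$. Since $\varphi_t$ is injective, Fubini's theorem and the Jacobian bound give

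$$|\mathcal B'|\le\sum_i\frac V{\rho_i}\int_0^\infty\big|\{\xi\in\mathcal B':\ t<T(\xi),\ \varphi_t(\xi)\in2U_i\}\big|\,dt\le C\sum_i\rho_i^{n+m-1}.$$

Hence $\mathcal B$ is null.

*Step 4: conclusion.* Suppose the forward orbit of $\xi\notin Z_{\rm s}$ first meets $Z_{\rm s}$ at time $T$. By statement 2, on some interval $(T-\delta,T)$ the function $\Delta(\varphi_t(\xi))$ either vanishes identically or has no zeros. So $\varphi_\tau(\xi)\in Z\cup\mathcal B$ for some rational $\tau\in(0,T)$.

The map $\varphi_\tau$ is locally bi-Lipschitz on the open set of points whose orbits avoid $Z_{\rm s}$ during $[0,\tau]$. Since $Z\cup\mathcal B$ is null, the points $\xi$ above form a null set. The same argument applies backward in time.

Let $\mathcal N$ be the union of all orbits that meet $Z_{\rm s}$. It is invariant and null. Every other orbit lies in the open set where $X$ is locally Lipschitz, so $\varphi_t$ is bi-Lipschitz near its points. Splitting a null set into its parts inside and outside $\mathcal N$ proves the last assertion. ∎

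Theorem V.2 provides two conclusions that are usually derived from Lipschitzness.

**Corollary V.3** *(Implementations and saddle deadlocks):* Let Assumption 1 hold.

1. Let $\xi$ solve (3) on $[0,T]$, and let $\varrho>0$. There is $\delta>0$ such that every trajectory $\tilde\xi$ of (1) in $\mathcal D$, defined on $[0,T']\subset[0,T]$ with input $\tilde u$, that satisfies
$$\|\tilde\xi(0)-\xi(0)\|+\int_0^{T'}\|\tilde u-u^*(\tilde\xi)\|\,dt\le\delta$$
stays within distance $\varrho$ of $\xi$ on $[0,T']$.
2. Suppose $X$ is $C^1$ near an equilibrium in $\mathcal D$, and its Jacobian there has an eigenvalue with positive real part. Then the set of all initial states whose solutions converge to this equilibrium is null.

*Proof:* If the first statement fails, take counterexamples with $\delta\to0$. We may assume that the closed $\varrho$-tube around $\xi$ lies in $\mathcal D$. Stop each trajectory when its distance to $\xi$ first reaches $\varrho$. Up to uniformly vanishing errors, the stopped curves are uniformly Lipschitz. A subsequence therefore converges to a solution of (3) from $\xi(0)$ that reaches distance $\varrho$ from $\xi$. This contradicts uniqueness.

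For the second statement, let $\mathcal W$ be the null set given by (F3). The basin is contained in $\bigcup_{j\in\mathbb N}\varphi_j^{-1}(\mathcal W)$, which is null by Theorem V.2. ∎

**Remark V.4** *(Consequences for robot teams):* These results apply to $u^{*,\epsilon}$ from every strictly safe state, for any team size, constraint graph, and $\epsilon\ge0$, on any region where the obstacle barriers, weights, and nominal controllers are analytic. Sampled or distributed implementations whose input error tends to zero all approach the same trajectory. We do not address when a particular distributed solver attains a small input error, or when its local problems are feasible. Nor do we exclude deadlocks [16]. Corollary V.3 shows that a smooth, linearly unstable one is almost never reached, even though the filter may fail to be Lipschitz elsewhere. •

## VI. Necessity of the Hypotheses

We show that uniqueness can fail if either structural hypothesis is removed. In both examples, $J=\frac12\|u-g\|^2$, the constraints are $\dot h_\pm+h_\pm\ge0$, Slater's condition holds everywhere, and the initial state is strictly safe.

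### A. A Smooth Nominal Input

This example is analogous to the smooth counterexamples of impact mechanics [11]. Let $x\in\mathbb R^3$, let $\theta=t$ be a clock, and take $h_\pm=x_3\pm x_1x_2$. Choose smooth nondecreasing functions $\beta_1,\beta_2$ such that $\beta_i(\tau)-\tau$ is periodic and $\beta_1'\beta_2'\equiv0$. For $t>0$, set

$$a=e^{-2\beta_1(1/t)},\qquad b=e^{-3\beta_2(1/t)},\qquad \lambda=e^ta\dot a/b .$$

The functions $a$, $b$, $b/a$, and $\lambda$ extend by zero to smooth functions on $\mathbb R$. They satisfy $\dot a,\dot b\ge0$ and $\dot a\dot b=0$. Define

$$x(t)=\big(e^{-t}b/a,\ a,\ e^{-t}(1+b)\big),\qquad g(t)=\dot x-\lambda\nabla h_+(x).$$

Along this curve, $s_-=0$, $s_+=2e^{-t}\dot b\ge0$, and $\lambda s_+=0$. It therefore solves the closed loop for the $C^\infty$ nominal input $g$. Moreover, $g_2=\dot a-\lambda x_1=0$, so the problem is invariant under $x_2\mapsto-x_2$. The reflected curve is a second solution from $(0,0,1)$.

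### B. Barriers That Depend on Unactuated States

This example adapts the mechanism of [8], [9] and has polynomial data. Let $x,\theta\in\mathbb R^2$ and

$$\dot x=u,\qquad \dot\theta=(1,-3x_1),\qquad h_\pm=x_2\pm(\theta_1x_1+\theta_2),\qquad g=(0,-x_2-2).$$

For $c\in[-1,1]$, consider $x(t)=(ct^2,e^{-t})$ and $\theta(t)=(t,-ct^3)$. Both constraints are active, and

$$\dot x-g=(1+c)(t,1)+(1-c)(-t,1).$$

These are the optimality conditions, with multipliers $1\pm c\ge0$. All these curves are therefore closed-loop solutions from the same initial state.

## VII. Conclusions

The multi-robot CBF filter can fail to be Lipschitz with only five identical robots. We have shown that this does not compromise its closed loop when the data are analytic, the program is strictly feasible, and the barriers depend on directly actuated coordinates. Under these conditions, trajectories are unique in both time directions and switch finitely often on compact intervals, and the flow preserves null sets. We have not obtained a convergence rate for approximate implementations. The case of high-order barriers, whose constraints are total derivatives of higher order, is also not covered.

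## Appendix

*Proof of Proposition III.2:* On $\mathcal D$, the positions are distinct. With $w=u+\frac\alpha2p$, the constraints read

$$(p_i-p_j)^T(w_i-w_j)\ge\alpha d^2/2. \tag{14}$$

This is a perturbed cone of expansive motions, and as in [15] we study it through its stresses. A *stress* is a vector $\omega$, indexed by pairs, with $\sum_j\omega_{ij}(p_i-p_j)=0$ for all $i$. Equivalently, it is a linear dependence among the constraint gradients.

First we show statement 1. Let $\omega$ be a stress supported on active pairs. Summing the equalities in (14) with weights $\omega_{ij}$ gives $\sum_{i<j}\omega_{ij}=0$. The Laplacian with edge weights $\omega_{ij}$ is therefore symmetric and traceless. It annihilates $\mathbf 1$ and both coordinate vectors of $p$.

If the robots are not collinear, this Laplacian has rank at most $N-3\le1$, so it vanishes. If they are collinear, (14) forces the component of $w$ along the line to increase along the line. Only consecutive pairs can then be active, and these carry no nonzero stress. In both cases the active gradients are independent. Nearby, the filter is a continuous selection of finitely many analytic solutions of (5), and hence it is locally Lipschitz [5].

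Next we show statement 2. Let $a=\sqrt{2/3}$ and consider the following data.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\bar p_i$ | $(-1,0)$ | $(1,0)$ | $(0,1)$ | $(0,2)$ | $(a,0)$ |
| $\bar w_i$ | $(-3,0)$ | $(3,0)$ | $(0,-2)$ | $(0,-1)$ | $(-3a,-6)$ |

The product $(\bar p_i-\bar p_j)^T(\bar w_i-\bar w_j)$ equals $1$ on

$$I=\{13,23,14,24,34,15,25\}.$$

On the pairs $12$, $35$, and $45$ it equals $12$, $2$, and $8$, respectively. For large $\rho$, the configuration $p^\circ=\rho\bar p$ is strictly safe. The input

$$u^\circ=\frac{\alpha d^2}{2\rho}\bar w-\frac\alpha2p^\circ$$

is feasible at $p^\circ$, with active set $I$.

Fix any headings and any $\lambda^\circ>0$ indexed by $I$. Define the goals by $F(\xi^\circ,u^\circ)=A_I^T\lambda^\circ$, which can be solved for $g=q-p^\circ$. Then $u^\circ$ is the value of the filter. For $i\ne j$, some pair in $I$ contains $i$ but not $j$, so $q_i-q_j$ is a nonconstant affine function of $\lambda^\circ$. A large generic $\lambda^\circ$ thus gives collision-free goals. Any further robots are placed at their own goals, far enough away that none of their hard or soft constraints is active.

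Up to scale, the only stress on $I$ is

$$\omega_{13}=\omega_{23}=2,\quad \omega_{14}=\omega_{24}=-1,\quad \omega_{34}=4,\quad \omega_{15}=-3(1-a),\quad \omega_{25}=-3(1+a).$$

Let $\Omega=\sum_{k\in I}\omega_k\nabla^2h_k$. Since $\Omega p^\circ=0$ and $\sum_k\omega_k=0$,

$$\sum_{k\in I}\omega_ks_k(p,u)=u^T\Omega(p-p^\circ)+\tfrac\alpha2(p-p^\circ)^T\Omega(p-p^\circ). \tag{15}$$

Let $y$ be the velocity with $y_5=(0,1)$ and all other blocks zero. Then $A_I(p^\circ)y=0$, and

$$(\Omega y)_3=0,\qquad(\Omega y)_5=(0,-6),\qquad(\Omega\bar w)_3=(0,-12).$$

So $\Omega y$ and $\Omega u^\circ$ are linearly independent. Choose $e$ with $e^T\Omega u^\circ=0$ and $e^T\Omega y\neq0$.

Suppose the filter is Lipschitz near $\xi^\circ$. Let $u^\pm$ and $\lambda^\pm$ be its values and multipliers at

$$p^\pm=p^\circ+\delta e\pm\delta^{3/2}\Omega u^\circ,$$

with the same headings. For small $\delta>0$, the multipliers are bounded and supported on $I$. Along a sequence $\delta\to0$, they converge to $\lambda^\circ+c^\pm\omega$ for some scalars $c^\pm$.

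Since $u^\pm=u^\circ+O(\delta)$, equation (15) gives

$$\sum_{k\in I}\omega_ks_k(p^\pm,u^\pm)=\pm\delta^{3/2}\|\Omega u^\circ\|^2+O(\delta^2).$$

At $p^+$, some constraint with $\omega_k>0$ is therefore inactive, and its multiplier vanishes. At $p^-$, the same holds for some constraint with $\omega_k<0$. Because $\lambda^\circ>0$, it follows that $c^+<0<c^-$.

On the other hand, Lipschitzness and (4) give

$$A_I(p^+)^T\lambda^+-A_I(p^-)^T\lambda^-=O(\delta^{3/2}).$$

Multiply by $y^T/\delta$, use $A_I(p^\circ)y=0$, and pass to the limit. We obtain $(c^+-c^-)\,y^T\Omega e=0$, a contradiction. ∎
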